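# ATL and ATL\* Module Checking without Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Module checking asks whether an open system satisfies a specification however its environment restricts its own choices. Bozzelli and Murano proved that this problem is EXPTIME-complete for ATL and 3EXPTIME-complete for ATL\*, with ATL\* hardness holding even for a fixed two-player turn-based system. We give a simpler proof. The main change is in the ATL\* lower bound, where nested counters and auxiliary check-trees are replaced by one inductive condition on arbitrary cell names. The upper bounds come from a single game, without tree automata. The same game gives polynomial time when the formula and the sets of agents and actions are fixed.

## 1 Introduction

Model checking decides whether the computation tree of a system satisfies a temporal formula. For an open system, one tree is not enough, because the environment may disable some of its own transitions. *Module checking* [KV96] therefore requires the formula to hold in every tree obtained by such a pruning. The problem is EXPTIME-complete for CTL and 2EXPTIME-complete for CTL\*.

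Jamroga and Murano [JM14, JM15] extended module checking to the strategic logics ATL and ATL\* [AHK02]. Its complexity was settled by Bozzelli and Murano [BM17], whose result we reprove.

**Theorem 1** ([BM17]).

1. *ATL\* module checking is 3EXPTIME-complete. Hardness holds for one fixed two-player turn-based open game structure.*
2. *ATL module checking is EXPTIME-complete.*
3. *For fixed sets of agents and actions, module checking against any fixed ATL\* state formula is in PTIME. It is PTIME-hard for a fixed CTL formula, already with two agents and two actions.*

The upper bounds in items 1 and 2 allow the agents and actions to be part of the input. In item 3 they are fixed, as in the preliminaries of [BM17]. Remark 1 shows that this is necessary unless P = NP.

The hard part is the ATL\* lower bound, which must align consecutive configurations of a machine with a doubly exponential tape. The reduction in [BM17] numbers the cells with a $2^n$-bit counter, whose bits are in turn numbered with an $n$-bit counter. It attaches marked copies and check-trees to this encoding, and uses further formulas to force all these objects to be well formed.

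Our observation is that the cells need not be numbered. Each cell carries an arbitrary *name*, and we impose one condition:

> If two cells in consecutive configurations have the same name, then their right neighbours have the same name, and these neighbours respect the transition rule.

All configurations start with the same name, so induction aligns them. Nothing has to check that names are ordered, distinct or well formed. A name can thus be just the set of $n$-bit words that occur in a string. Two such sets are compared by letting a player spell one word. The resulting structure has a six-line transition table, and we display the whole formula.

**Related work.** The closest work is [BM17]. Its pushdown extension [BMP26] refers to it for the finite-state bounds, and we know of no other proof of Theorem 1. Using a strategic quantifier to compare exponentially long addresses one bit at a time is an idea of [BM17]. Sets of $n$-bit words, queried by a final word, underlie the doubly exponential lower bounds for deterministic automata in [CKS81, KV05]. Aligning strings through identifiers that are only tested for equality is familiar from lower bounds on data words [NSV04, DL09, BDMSS11]. What we add is a way of combining these ideas that needs no well-formedness checks on addresses.

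Our upper bound is a direct presentation of the known method. Like [BM17], which builds on [MS95, Var98, Sch08], it guesses truth values and positional strategies and verifies them by determinization. The lower bounds in items 2 and 3 are inherited from CTL [KV96], as they are in [BM17].

## 2 Preliminaries

### 2.1 Concurrent game structures

Let $AP$, $Ag$ and $Ac$ be finite sets of propositions, agents and actions. A *concurrent game structure* (CGS) is a tuple $\mathcal G=\langle S,s_0,Lab,\tau\rangle$ with states $S$, initial state $s_0$, labeling $Lab:S\to 2^{AP}$, and a partial transition function $\tau:S\times Ac^{Ag}\to S$. Every state has at least one successor. Finite structures are given by their transition tables. A *play* is an infinite path.

Let $A\subseteq Ag$. A choice of actions for $A$ is *available* at $s$ if some choice for the other agents completes it to a defined transition. The successors obtained from all such completions form an *$A$-move* at $s$. A *strategy* for $A$ assigns to each finite path an $A$-move at its last state. Its *outcomes* are the plays that always continue inside the assigned move.

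An agent *controls* $s$ if the other agents have only one available joint choice there. A CGS is *turn-based* if every state is controlled by some agent.

### 2.2 The logics ATL\* and ATL

ATL\* formulas are given by
$$\varphi::=\mathit{true}\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi .$$
They are evaluated on plays as in LTL. The formula $\langle\!\langle A\rangle\!\rangle\psi$ holds if $A$ has a strategy all of whose outcomes from the current state satisfy $\psi$. We use the usual abbreviations $\mathsf F$ and $\mathsf G$, and the path quantifiers $\mathsf A=\langle\!\langle\emptyset\rangle\!\rangle$ and $\mathsf E=\langle\!\langle Ag\rangle\!\rangle$.

A formula $\langle\!\langle A\rangle\!\rangle\psi$ is *basic*. A *state formula* is a Boolean combination of propositions and basic formulas. In ATL, each quantified $\psi$ is $\mathsf X\theta$, $\theta\,\mathsf U\,\theta'$, or the negation of one of these, where $\theta,\theta'$ are ATL state formulas.

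### 2.3 Module checking

An *open* CGS has an agent $env$ such that each state is either controlled by $env$ (an *environment state*) or gives $env$ only one available action (a *system state*).

Unwind $\mathcal G$ into the tree of finite paths from $s_0$. A *strategy tree* is a subtree that contains the root, keeps all children of each of its system nodes, and keeps at least one child of each of its environment nodes. It is itself a CGS, in which transitions to removed children are undefined.

We identify the children of a node with their last states. If a node ending in $s$ keeps the set $K$ of successors, its $A$-moves are the nonempty sets $M\cap K$, where $M$ is an $A$-move at $s$.

The *module-checking problem* asks, for a finite open CGS $\mathcal G$ and a state formula $\varphi$, whether every strategy tree satisfies $\varphi$ at its root. We then write $\mathcal G\models^r\varphi$. The classes in Theorem 1 are closed under complement, so we may equally ask whether *some* strategy tree satisfies a given formula.

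## 3 Decision procedures

This section proves the following bound.

**Theorem 2.** *Let $\mathcal G$ be a finite open CGS whose states have at most $\kappa$ successors, and let $\varphi$ be a state formula. Whether some strategy tree satisfies $\varphi$ can be decided in time $(|\mathcal G|\cdot2^{\kappa})^{z^{O(1)}}$, where $z=2^{2^{O(|\varphi|)}}$ for ATL\* and $z=O(|\varphi|)$ for ATL.*

We use three standard facts. A parity condition holds if the largest priority seen infinitely often is even.

- **(F1)** An LTL formula $\psi$ can be translated in exponential time into a nondeterministic Büchi word automaton with $2^{O(|\psi|)}$ states [VW94].
- **(F2)** A Büchi automaton with $N$ states has an equivalent deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities. It can be built in time polynomial in that state bound and the alphabet size [Saf88, Pit07].
- **(F3)** In a parity game with finitely many priorities, on a finite or infinite graph, every position is won by one of the players. Each player has one positional strategy that wins from all of that player's winning positions. A game with $V$ positions and $c$ priorities can be solved in time $V^{O(c)}$ [EJ91, Zie98].

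### 3.1 From formulas to annotations

Discard the propositions that do not occur in $\varphi$, and let $B$ be the set of basic subformulas of $\varphi$. For $\beta=\langle\!\langle A\rangle\!\rangle\psi\in B$, read $\psi$ as an LTL formula over $AP\cup B$, treating its maximal basic subformulas as propositions. Let $\mathcal D_\beta^+$ be a deterministic parity automaton for it. Let $\mathcal D_\beta^-$ be a copy with all priorities increased by one, which accepts the complement.

Let $Q$ be the disjoint union of the state sets of these automata, let $\delta$ be their joint transition function, and put $z=|Q|+|\varphi|$. By (F1) and (F2), $z\le 2^{2^{O(|\varphi|)}}$. For ATL, four states per automaton suffice, so $z=O(|\varphi|)$.

An *annotation* of a strategy tree gives each node $x$:

- a label $L(x)\subseteq AP\cup B$ that agrees with $Lab$ on $AP$;
- for each $q\in Q$, a set $Z(x,q)$ of children of $x$.

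For $\beta=\langle\!\langle A\rangle\!\rangle\psi$, the set $Z(x,q)$ must be an $A$-move at $x$ if $q$ belongs to $\mathcal D_\beta^+$. It must meet every $A$-move at $x$ if $q$ belongs to $\mathcal D_\beta^-$.

A *thread* for $\beta$ from $x_0$ is an infinite sequence $(x_0,q_0)(x_1,q_1)\ldots$ with
$$x_{i+1}\in Z(x_i,q_i),\qquad q_{i+1}=\delta(q_i,L(x_i)).$$
Here $q_0$ is the initial state of $\mathcal D_\beta^+$ if $\beta\in L(x_0)$, and of $\mathcal D_\beta^-$ otherwise. The annotation is *valid* if every thread satisfies the parity condition.

**Lemma 1.** *Every strategy tree has a valid annotation. In every valid annotation, $\beta\in L(x)$ if and only if $\beta$ holds at $x$.*

*Proof.* For existence, let $L$ record the true values. For each $\beta=\langle\!\langle A\rangle\!\rangle\psi$, consider the following parity game on pairs $(x,q)$, with $q$ in $\mathcal D_\beta^+$. Even picks an $A$-move at $x$, Odd picks a node $y$ in it, and the game continues at $(y,\delta(q,L(x)))$. The priority of the round is that of $q$.

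The automaton is deterministic, so for its initial state $q$, Even wins from $(x,q)$ exactly when $\beta$ holds at $x$. Fix positional strategies for both players as in (F3), defined arbitrarily on losing positions. Let $Z(x,q)$ be Even's move at $(x,q)$. For the copy $q^-$ of $q$, let $Z(x,q^-)$ be the set of Odd's replies to all moves at $(x,q)$. Each thread then follows a play consistent with the strategy of the winner of its first position. Hence it satisfies its parity condition.

We prove the second claim by induction on $\beta=\langle\!\langle A\rangle\!\rangle\psi$. By the induction hypothesis, $\mathcal D_\beta^+$ accepts the labels of a play exactly when the play satisfies $\psi$.

If $\beta\in L(x)$, let $A$ track the state $q_i$ of $\mathcal D_\beta^+$ from $x$ and play $Z(x_i,q_i)$. Every outcome carries a thread, so it satisfies $\psi$.

If $\beta\notin L(x)$, take any strategy for $A$ and track $\mathcal D_\beta^-$. At each step, choose a child that lies both in the strategy's move and in $Z(x_i,q_i)$. This outcome carries a thread, so it violates $\psi$. ∎

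### 3.2 Upper bounds for ATL and ATL\* module checking

*Proof of Theorem 2.* Two players, Builder and Pathfinder, play on $\mathcal G$ from $s_0$. At a state $s$, Builder chooses the set $K$ of successors to keep, a label $L$, and sets $Z_q\subseteq K$ for $q\in Q$. These choices must obey the local rules for strategy trees and annotations. Pathfinder chooses the next state $t\in K$. The round outputs the letter $(L,\{q:t\in Z_q\})$.

Builder loses a play with output $(L_0,P_0)(L_1,P_1)\ldots$ in two cases:

- $L_0$ falsifies $\varphi$, read as a Boolean formula over $AP\cup B$.
- For some $i$ and $\beta$, there is a sequence $q_iq_{i+1}\ldots$ that violates the parity condition, where $q_i$ is the initial state of $\mathcal D_\beta^+$ or $\mathcal D_\beta^-$ according to whether $\beta\in L_i$, and where $q_k\in P_k$ and $q_{k+1}=\delta(q_k,L_k)$ for all $k\ge i$.

A strategy of Builder describes an annotated strategy tree, and conversely. The second case says that a thread along the chosen branch violates its parity condition. By Lemma 1, Builder has a winning strategy exactly when some strategy tree satisfies $\varphi$.

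A Büchi automaton with $O(z^2)$ states recognizes the losing outputs. For the second case, it guesses $i$ and $\beta$ and follows $q_k$. It then guesses an odd priority that recurs and is never exceeded again.

Determinize this automaton by (F2) and take the product with the game. Builder has $2^{O(\kappa z)}$ choices at each state, and each can be checked in polynomial time. The product is therefore a parity game with $|\mathcal G|\cdot 2^{\kappa z^{O(1)}}$ positions and $O(z^2)$ priorities. Now (F3) gives the bound. ∎

Since $\kappa\le|S|$ and $\kappa\le|Ac|^{|Ag|}$, Theorem 2 gives all three upper bounds of Theorem 1.

The lower bound in item 2 is the EXPTIME-hardness of CTL module checking on two-player turn-based structures [KV96]. For item 3, recall the reduction from the PTIME-complete value problem for monotone circuits of fan-in two [Gol77]. Start at the output and direct edges from each gate to its inputs. Give OR gates to the environment and AND gates to the system. Put self-loops on the circuit inputs and label the false ones by $p$. Some strategy tree avoids $p$ exactly when the circuit is true, so $\mathcal G\models^r\mathsf{EF}p$ exactly when it is false.

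**Remark 1.** With unboundedly many actions, module checking is coNP-hard for a fixed ATL formula. Take an instance of the NP-complete problem Set Splitting [GJ79], which asks for a two-colouring of elements that leaves no set of a given family monochromatic. At the initial system state, agent 1 names a set and agent 2 names an element. The transition is defined if the element lies in the set, and it leads to that element. Each element is an environment state with two sink successors, exactly one of them labeled $p$. Some strategy tree violates
$$\langle\!\langle1\rangle\!\rangle\mathsf X\,\mathsf{EX}p\ \vee\ \langle\!\langle1\rangle\!\rangle\mathsf X\,\mathsf{EX}\neg p$$
exactly when the family can be split. This remark is not used elsewhere.

## 4 3EXPTIME-hardness of ATL\* module checking

By [CKS81], 3EXPTIME equals alternating doubly exponential space. Fix a one-tape alternating machine $\mathcal M$ for a 3EXPTIME-complete language. We may assume that on a nonempty input $\alpha$, every computation halts and stays within cells $1,\ldots,2^{2^n}-1$, where $n\ge 2$ is given by a polynomial in $|\alpha|$.

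We also assume that each state is accepting, rejecting, deterministic, existential or universal. A deterministic step writes a symbol and moves the head. A step from an existential or universal state $q$ only changes the state, to $q_l$ or $q_r$.

The following result completes the proof of Theorem 1.

**Theorem 3.** *There is a two-player turn-based open CGS $\mathcal G$, depending only on $\mathcal M$, with the following property. From $\alpha$ one can compute in polynomial time an ATL\* state formula $\varphi$ such that $\mathcal M$ accepts $\alpha$ if and only if some strategy tree of $\mathcal G$ satisfies $\varphi$.*

**The transition rule.** Let $\Sigma$ be the tape alphabet, with blank $\square$, and let $Q_{\mathcal M}$ be the set of machine states. Put $\Gamma=\Sigma\cup(Q_{\mathcal M}\times\Sigma)\cup\{\#\}$, where $\#$ is a new separator. A configuration is a word over $\Gamma\setminus\{\#\}$ with exactly one *head letter* $(q,\sigma)$. It may have any number of trailing blanks.

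For $d\in\{l,r\}$, define the set $\Delta_d(a,b,c)\subseteq\Gamma$ of possible next contents of a cell holding $b$ between $a$ and $c$.

- If $b=\#$, the set is $\{\#\}$.
- If $b\in\Sigma$, the set is $\{(q,b)\}$ when a neighbouring head letter moves onto this cell and enters state $q$ (with precedence to $a$). Otherwise it is $\{b\}$.
- If $b=(q,\sigma)$, the set is $\{b\}$ for accepting $q$, empty for rejecting $q$, $\{(q_l,\sigma),(q_r,\sigma)\}$ for existential $q$, and $\{(q_d,\sigma)\}$ for universal $q$. For deterministic $q$ it consists of the symbol written, except that it is empty if the head would move onto a neighbouring $\#$.

In particular, $\#\in\Delta_d(a,b,c)$ only if $b=\#$. For words $C=c_1\ldots c_m$ and $C'=c'_1\ldots c'_m$ of equal length, write $C\vdash_d C'$ if $c'_k\in\Delta_d(c_{k-1},c_k,c_{k+1})$ for $1\le k\le m$, where $c_0=c_{m+1}=\#$.

Call a configuration reachable on $\alpha$ *winning* if $\mathcal M$ accepts from it, and *losing* otherwise. Inspecting the five kinds of states gives two facts.

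- **(M1)** If $C$ is losing, there is $d$ such that every $C'$ with $C\vdash_dC'$ is a losing successor of $C$. There may be no such $C'$.
- **(M2)** If $C$ is winning and has length $2^{2^n}-1$, then for each $d$ there is a winning $C'$ with $C\vdash_dC'$.

**Construction of the open CGS.** The agents are $sys$ and $env$, and the initial state is $\#$. Each state also serves as a proposition that holds only there. The controlling agent chooses the successor as follows.

| States | Controlled by | Successors |
|---|---|---|
| $\#$ | $sys$ | $l,\ r,\ ?$ |
| $\Gamma\setminus\{\#\}$ | $sys$ | $\ast,\ ?$ |
| $l,\ r$ | $env$ | $\Gamma$ |
| $0,\ 1,\ \ast$ | $env$ | $\Gamma\cup\{0,1,\ast\}$ |
| $?,\ 0_2,\ 1_2$ | $env$ | $0_1,\ 1_1$ |
| $0_1,\ 1_1$ | $sys$ | $0_2,\ 1_2$ |

The states in $\Gamma$ are *cells*, and $l,r,0,1,\ast$ are *writing states*. The formulas $\mathit{cell}$ and $\mathit{write}$ are the disjunctions of these two groups.

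Informally, the environment writes a computation, and the system resolves universal branching by choosing $l$ or $r$. At any cell, the system may instead move to $?$. From then on the players alternately choose bits: those with subscript 1 are chosen by $env$, and those with subscript 2 by $sys$.

**Encoding of computations.** A *main play* is a play from the root that avoids $?$. If it visits $\#$ infinitely often, it factors as
$$a_0\,g_0\,a_1\,g_1\,a_2\,g_2\ldots,$$
where each $a_i$ is a cell and each $g_i$ is a nonempty word of writing states. Its cells spell $\#C_0\#C_1\#\ldots$, with no $\#$ inside the *rows* $C_t$. Let $d_t\in\{l,r\}$ be the letter that follows the $\#$ closing $C_t$. Define
$$\mathit{name}(i)=\{w\in\{0,1\}^n: w\text{ is a factor of }g_i\}.$$
If $a_i=\#$, then $g_i$ is $l$ or $r$, so $\mathit{name}(i)=\emptyset$.

A pair $i<j$ is *$d$-linked* if exactly one of $a_{i+1},\ldots,a_j$ is $\#$, and that $\#$ is followed by $d$. The play is *coherent* if every $d$-linked pair with $\mathit{name}(i)=\mathit{name}(j)$ satisfies
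$$\mathit{name}(i+1)=\mathit{name}(j+1)\quad\text{and}\quad a_{j+1}\in\Delta_d(a_i,a_{i+1},a_{i+2}).\tag{1}$$

**Lemma 2.** *Consider a main play that visits $\#$ infinitely often.*

*(a) If it is coherent, then $C_t\vdash_{d_t}C_{t+1}$ for all $t$.*

*(b) Suppose that $C_t\vdash_{d_t}C_{t+1}$ for all $t$, and let $m$ be the common length of the rows. If $\mathit{name}(i)=\mathit{name}(j)$ holds exactly when $i\equiv j\pmod{m+1}$, then the play is coherent.*

*Proof.* (a) Let $a_p$ and $a_{p'}$ be the separators that open and close $C_t$. Put $m=p'-p-1$ and $d=d_t$. We show by induction on $k=0,\ldots,m$ that the pair $(p+k,p'+k)$ is $d$-linked and has equal names.

For $k=0$ the pair is $d$-linked and both names are empty. If the claim holds for $k$, then (1) gives equal names for the next pair, and
$$a_{p'+k+1}\in\Delta_d(a_{p+k},a_{p+k+1},a_{p+k+2}).\tag{2}$$
For $k<m$ we have $a_{p+k+1}\ne\#$, hence $a_{p'+k+1}\neq\#$. So the next pair is again $d$-linked, which completes the induction.

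For $k=m$, (2) gives $a_{p'+m+1}=\#$. Thus $C_{t+1}$ has length $m$, and the instances of (2) with $k<m$ say that $C_t\vdash_dC_{t+1}$.

(b) A $d$-linked pair with equal names has $j=i+m+1$. So $a_i$ and $a_j$ occupy the same position in $\#C_t$ and $\#C_{t+1}$ for some $t$, and $d=d_t$. The cells $i+1$ and $j+1$ have equal names. Either both are separators, or the second part of (1) follows from $C_t\vdash_dC_{t+1}$. ∎

**Construction of the formula.** A *test* of a pair $i<j$ is a play that starts at $a_i$, follows a main play up to $a_{j+2}$, and then moves to $?$. For $h\in\{1,2\}$, let $w_h$ consist of the first $n$ bits with subscript $h$ after $?$. Define
$$\begin{aligned}
\mathsf N\theta&:=\mathsf X\big(\neg\mathit{cell}\ \mathsf U\ (\mathit{cell}\wedge\theta)\big),\\
\mathit{tgt}&:=\mathit{cell}\wedge\mathsf{NNX}\,?,\\
@\theta&:=\mathsf F(\mathit{tgt}\wedge\theta),\\
\mathit{link}_d&:=\mathsf X\Big(\neg\#\ \mathsf U\ \big(\#\wedge\mathsf Xd\wedge((\mathsf X\neg\#)\ \mathsf U\ \mathit{tgt})\big)\Big),\\
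\mathit{in}_h&:=\mathsf X\Big(\neg\mathit{cell}\ \mathsf U\ \bigwedge_{k=0}^{n-1}\ \bigvee_{b\in\{0,1\}}\big(\mathsf X^kb\wedge\mathsf F(?\wedge\mathsf X^{2k+h}b_h)\big)\Big),\\
\mathit{step}_d&:=\bigvee_{a,b,c\in\Gamma}\ \bigvee_{b'\in\Delta_d(a,b,c)}\big(a\wedge\mathsf Nb\wedge\mathsf{NN}c\wedge @\mathsf Nb'\big).
\end{aligned}$$

The operator $\mathsf N$ moves to the next cell. On a test of $(i,j)$, the formula $\mathit{tgt}$ holds only at $a_j$, so $@$ moves to $a_j$. The other formulas have the following meanings.

- A play from $a_i$ satisfies $\mathit{link}_d$ exactly when it is a test of a $d$-linked pair $(i,j)$.
- On such a test, $\mathit{in}_h$ holds at $a_p$, for $i\le p\le j+1$, exactly when $w_h\in\mathit{name}(p)$.
- On such a test, $\mathit{step}_d$ holds exactly when $a_{j+1}\in\Delta_d(a_i,a_{i+1},a_{i+2})$.

Now put
$$\psi:=\bigwedge_{d\in\{l,r\}}\Big[\big(\mathit{link}_d\wedge(\mathit{in}_1\leftrightarrow @\mathit{in}_1)\big)\ \to\ \big((\mathsf N\mathit{in}_2\leftrightarrow @\mathsf N\mathit{in}_2)\wedge\mathit{step}_d\big)\Big].$$
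In words, either the environment's word separates the names of $i$ and $j$, or the system's word fails to separate the names of $i+1$ and $j+1$ and the transition rule holds.

**Lemma 3.** *Let $T$ be a strategy tree in which every writing node has exactly one child and every main play visits $\#$ infinitely often.*

*(a) If $\langle\!\langle env\rangle\!\rangle\psi$ holds at every cell node, then all main plays of $T$ are coherent.*

*(b) The converse holds if nothing is pruned at or below the nodes $?$.*

*Proof.* (a) Take a $d$-linked pair $(i,j)$ with equal names on a main play. Fix a strategy of $env$ that enforces $\psi$ from $a_i$, and let $w\in\{0,1\}^n$. Writing nodes offer no choice, and system nodes keep all their children. Hence some outcome is a test of $(i,j)$ along this main play with $w_2=w$.

The premise of the $d$-th conjunct of $\psi$ holds on this outcome, whatever $w_1$ is. So $\mathit{step}_d$ holds, and $w\in\mathit{name}(i+1)$ if and only if $w\in\mathit{name}(j+1)$. Since $w$ was arbitrary, (1) follows.

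(b) Start at a cell node $a_i$. The environment has no choice before $?$. When $?$ is reached, the history shows whether the play is a test of a pair $(i,j)$, and it determines both names. If it is such a test and the names differ, the environment spells a word $w_1$ in their symmetric difference. Otherwise it plays arbitrarily.

Suppose an outcome satisfies the premise of the $d$-th conjunct. Then it tests a $d$-linked pair, and the choice of $w_1$ shows that the two names are equal. Its part before $?$ lies on a main play of $T$, so (1) holds. This gives the conclusion for every $w_2$. ∎

Finally, let $c_1\ldots c_{|\alpha|}$ be the initial configuration without trailing blanks, and let $S$ be the state set of $\mathcal G$. Define
$$\mathit{init}:=\bigwedge_{k=1}^{|\alpha|}\mathsf N^kc_k\ \wedge\ \mathsf N^{|\alpha|}\mathsf X\big((\square\vee\neg\mathit{cell})\ \mathsf U\ \#\big),$$
$$\varphi:=\mathsf{AG}\Big(\mathit{write}\to\bigvee_{s\in S}\mathsf{AX}s\Big)\ \wedge\ \mathsf A\big(\mathsf F\,?\vee(\mathit{init}\wedge\mathsf{GF}\#)\big)\ \wedge\ \mathsf{AG}\big(\mathit{cell}\to\langle\!\langle env\rangle\!\rangle\psi\big).$$

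The first conjunct says that each writing node has exactly one child. The second says that every main play visits $\#$ infinitely often and has the initial configuration as its first row. The formula has size $O(n^2+|\alpha|^2)$ and is computable in polynomial time.

*Proof of Theorem 3.* Suppose that $\mathcal M$ accepts $\alpha$. Put $m=2^{2^n}-1$, and list the subsets of $\{0,1\}^n$ as $X_0=\emptyset,X_1,\ldots,X_m$.

The environment writes the initial configuration $C_0$, padded to length $m$. After closing $C_t$ and seeing $d_t$, it writes a winning $C_{t+1}$ with $C_t\vdash_{d_t}C_{t+1}$, using (M2). The $k$-th cell of each row is followed by $\ast u_1\ast u_2\cdots\ast u_e$, where $X_k=\{u_1,\ldots,u_e\}$, so its name is $X_k$.

Keep only the prescribed child at each writing node, and prune nothing else. This strategy tree satisfies the first two conjuncts of $\varphi$. Its main plays are coherent by Lemma 2(b), so it satisfies the third conjunct by Lemma 3(b).

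Conversely, suppose that a strategy tree satisfies $\varphi$ but $\mathcal M$ does not accept $\alpha$. Follow a main play, taking the unique child at each writing node. Whenever a row $C_t$ has just been closed and is a losing configuration, choose $d_t$ by (M1). At any other separator, choose $l$.

By the second conjunct, this play has infinitely many rows, and $C_0$ is the initial configuration, which is losing. By Lemmas 3(a) and 2(a), $C_t\vdash_{d_t}C_{t+1}$ for all $t$. By induction, each $C_{t+1}$ is a losing successor of $C_t$. This is an infinite computation of $\mathcal M$ on $\alpha$, a contradiction. ∎

## 5 Conclusion

We have reproved the complexity bounds of [BM17], including 3EXPTIME-hardness on a fixed two-player turn-based structure. The lower bound becomes short because its two directions ask different things of the names. To encode an accepting computation, one needs only a supply of doubly exponentially many names. To extract a computation, one needs only that equality of names passes to right neighbours. Neither direction requires the formula to verify a numbering of the tape.
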